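# Solving gainfree Leontief substitution flow problems in Õ(pL) bit operations

Claude

*Autonomous unpublished manuscript*

Jeroslow, Martin, Rardin and Wang solved gainfree Leontief substitution flow problems with $m$ rows and $p$ nonzeros by $O(m)$ passes of value iteration. On numbers of $L$ bits this takes on the order of $mpL$ bit operations. We remove the factor $m$. For integer data, let $L$ bound the bit length of the data and of the tableau columns of acyclic bases, and the logarithm of every path gain. We give a deterministic algorithm that uses $\tilde O(pL)$ bit operations and returns exact optimal primal and dual solutions, or a certificate of infeasibility or unboundedness. For data of $B$ bits the worst-case bound falls from $\tilde O(m^2pB)$ to $\tilde O(mpB)$. When $p=O(m)$, the running time matches the worst-case length of the output up to logarithmic factors. The bound is on bit complexity, and the algorithm is not strongly polynomial.

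*Key words:* Leontief matrices, directed hypergraphs, linear programming, shortest paths, bit complexity, Horn constraints.

## Introduction

A matrix is *pre-Leontief* when none of its columns has two positive entries (Veinott, 1968). For such an $m\times n$ matrix $A$ and a vector $b\ge0$, the linear program

$$\min\{cx \mid Ax=b,\ x\ge 0\} \tag{1}$$

is a *Leontief substitution flow problem*. Its dual constraints are $uA\le c$. Jeroslow, Martin, Rardin and Wang (1992) interpreted (1) on a directed hypergraph and singled out the *gainfree* case, in which no directed cycle multiplies flow by more than one. Their main result (Theorem 3.6 and Corollary 3.7) is that value iteration solves this case in $O(mp)$ arithmetic operations, where $p$ counts the nonzeros of $A$.

Several algorithms have appeared since. Cambini, Gallo and Scutellà (1997) developed a simplex method on hypergraphs. Chandrasekaran and Subramani (2013) solved Horn constraint systems, which are duals of integral problems, in $O(m^2n)$ operations. Kimura and Makino (2023) obtained certificates for all outcomes in $O(m^3n)$ operations.

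Much better bounds are known in two special cases. With nonnegative costs and tail weights at least one, Knuth's (1977) extension of Dijkstra's method applies. For ordinary graphs with arbitrary integer costs, Bernstein, Nanongkai and Wulff-Nilsen (2022) reached near-linear time. Deterministic versions are due to Haeupler, Jiang and Saranurak (2025) and Duong (2026), and Hair, Li, Li and Zhang (2026) obtained almost-linear time for real costs. We know of no corresponding result for gainfree hypergraphs with costs of both signs.

On hypergraphs the length of the numbers matters, since even a $0,\pm1$ problem can have dual prices of $\Theta(m)$ bits. With $L$-bit numbers, one pass of value iteration costs about $pL$ bit operations. Theorem 5.2 solves the entire problem for that cost, up to logarithmic factors, with $L$ defined in Section 1. It covers every gainfree problem with integer data, including those with fractional tail weights, and it certifies every outcome. The number of rounds grows with $L$. Thus for $L\ge m$ we improve the bit complexity but not the count of unit-cost arithmetic operations.

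Each round follows one tail of a hyperarc at a time and freezes the others, which leaves an ordinary shortest path problem. For integer tail weights this is the Newton step of Esparza, Kiefer and Luttenberger (2010) in the $(\min,+)$ semiring. The number of such steps is known to be logarithmic in the size of an optimal derivation tree; see Esparza, Luttenberger and Schlund (2014). Performing them exactly would still cost about $pL\min\{m,L\}$ bit operations. We show that the step halves a weighted error for all gainfree tail weights, that logarithmic precision suffices, and that a round at this precision takes near-linear time however widely the magnitudes differ.

## 1. Hypergraph setting and model of computation

Let $A$, $b$ and $c$ be integral, and assume that $A$ has no zero row or column. The rows form the vertex set $V$, and the columns are *hyperarcs*. The *tail set* $J_e$ consists of the rows where column $e$ is negative. If the column has a positive entry $d_e$, its row is the *head* $h(e)$, and the *tail weights* are $a_{je}=|A_{je}|/d_e$ for $j\in J_e$. A *source* hyperarc has no tails, and a *sink* hyperarc has no head. We say that $A$ has *unit heads* if every $d_e$ is 1.

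A directed path moves repeatedly from a tail of a hyperarc to its head. Its *weight* is the product of the tail weights used, and its *gain* is the reciprocal. We assume throughout that the problem is gainfree: every directed cycle has weight at least 1. Let $\gamma\ge1$ be the largest gain of a directed path, the empty path included.

Adjoin the $m$ unit columns as *artificial* source hyperarcs, with a cost to be chosen in Section 5. A *selection* $\pi$ assigns to each vertex $i$ a hyperarc $\pi(i)$ with head $i$. If these hyperarcs contain no directed cycle, their matrix $A_\pi$ is triangular after a permutation, and we call $\pi$ an *acyclic basis*.

Let $K\ge2$ be the least integer such that:

- $\gamma$ and the absolute values of the entries of $A$, $b$ and $c$ are at most $K$;
- for each acyclic basis $\pi$ and each column $\bar a$ of $[A\ I\ b]$, we can write $A_\pi^{-1}\bar a=k/q$, with $k$ and $q$ integral, $\|k\|_\infty\le K$ and $1\le q\le K$.

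Put $L=\log_2K$. The algorithm is not given $L$. If the data have at most $B$ bits each, Cramer's rule and Hadamard's inequality give

$$L=O(m(B+\log m)). \tag{2}$$

We count bit operations on a random access machine with fast integer multiplication, division and gcd. The symbol $\tilde O$ hides factors polynomial in $\log(pL)$, and in $\log T$ when $T$ rounds are being performed. A number $k2^x$ is *short* if the integers $|k|$ and $|x|$ are polynomially bounded in these parameters. Fix a power of two $N$ with $16p\le N<32p$, and put

$$\eta=1/(256N^3).$$

Let $\Gamma$ be the digraph on $V\cup\{0\}$ with an arc $(j,h(e))$ for every hyperarc $e$ that has a head and every $j\in J_e\cup\{0\}$. We say that this arc *belongs* to $e$. There are $O(p)$ arcs.

We use the following result of Haeupler, Jiang and Saranurak (2025).

**Theorem 1.1.** *Consider a digraph with $k$ arcs, integer lengths of absolute value at most $W$, and a vertex that reaches all others. A deterministic algorithm finds a negative directed cycle, or all distances from that vertex, in time $k(\log kW)^{O(1)}$.* □

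**Lemma 1.2.** *After reading the input, we can compute in time $\tilde O(p)$ short numbers $\lambda_i\in[1/(2\gamma),1]$ such that*

$$\alpha_{je}\stackrel{\rm def}{=}a_{je}\lambda_j/\lambda_{h(e)}\ge1-\eta$$

*for every tail $j$ of every hyperarc $e$ with a head.*

**Proof.** Give length zero to the arcs of $\Gamma$ leaving 0. Give every other arc a length that is a multiple of $\eta/2$ and lies in $[\log_2a_{je},\log_2a_{je}+\eta]$. Gainfreeness excludes negative cycles. Theorem 1.1 therefore gives distances $D_i\in[-\log_2\gamma,0]$, and these satisfy $a_{je}2^{D_j-D_{h(e)}}\ge2^{-\eta}$. Obtain $\lambda_i$ by rounding $2^{D_i}$ down with relative error at most $\eta/4$. Then $\alpha_{je}\ge2^{-\eta}(1-\eta/4)\ge1-\eta$. □

## 2. Acyclic bases and rays

The *reduced cost* of $e$ at prices $u$ is $s_e(u)=c_e-uA_e$. The prices $u^\pi$ of an acyclic basis are determined by $s_{\pi(i)}(u^\pi)=0$ for all $i$.

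Let $Q_{jk}$ be the total weight of the directed paths from $j$ to $k$ in $\pi$, with $Q_{jj}=1$. Triangular substitution gives

$$(A_\pi^{-1})_{jk}=Q_{jk}/d_{\pi(j)}\ge0. \tag{3}$$

We write $X_i^\pi=\sum_jQ_{ji}$. This is the total flow with which $\pi$ meets a unit demand at $i$, when heads are normalized to 1.

**Lemma 2.1.** *If $\pi$ is an acyclic basis and $s_{\pi(i)}(u)\le0$ for all $i$, then $u\ge u^\pi$. Moreover, $u_i>u_i^\pi$ whenever $s_{\pi(i)}(u)<0$.*

**Proof.** We have $u-u^\pi=-(s_{\pi(i)}(u))_{i\in V}\,A_\pi^{-1}$. By (3), the inverse is nonnegative and has a positive diagonal. □

For $e$ outside $\pi$, let $w^{\pi,e}$ be the vector equal to 1 on $e$, to $-A_\pi^{-1}A_e$ on $\pi$, and to zero elsewhere. It lies in the kernel of $[A\ I]$. Hence, for any prices $u$,

$$cw^{\pi,e}=s_e(u)+\sum_i w^{\pi,e}_{\pi(i)}\,s_{\pi(i)}(u). \tag{4}$$

**Lemma 2.2.** *Let $\pi$ be an acyclic basis. If $e$ is a sink hyperarc, or if replacing $\pi(h(e))$ by $e$ creates a directed cycle, then $w^{\pi,e}\ge0$.*

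**Proof.** The sink case follows from (3). Otherwise let $i=h(e)$. The new cycle consists of $e$ and a path in $\pi$ from $i$ to a tail of $e$, so gainfreeness gives $\sum_ja_{je}Q_{ij}\ge1$. Counting only the paths through $i$ gives $Q_{kj}\ge Q_{ki}Q_{ij}$. The component of $w^{\pi,e}$ on $\pi(k)$ is a positive multiple of

$$\sum_ja_{je}Q_{kj}-Q_{ki}\ \ge\ Q_{ki}\Big(\sum_ja_{je}Q_{ij}-1\Big)\ \ge\ 0. \qquad\square$$

## 3. Relaxation at all scales

In this section every arc $f$ of $\Gamma$ has a short length $\ell_f$ of either sign. The exponents may be far apart, so a direct application of Theorem 1.1 would be too expensive. We treat one scale at a time and charge each arc for only $O(\log N)$ scales. Contracting components of very short arcs is a familiar device for this purpose; see Klein and Subramanian (1997).

Vertices carry labels $\delta_i$, initially zero. A *raise* along $f=(j,i)$ replaces $\delta_i$ by a strictly larger number that is at most

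$$(1-\eta)\delta_j-\ell_f .$$

A list of raises is *cyclic* if the arcs last used to raise the various vertices contain a directed cycle.

Let $\Gamma(x)$ consist of the arcs of length at most $x$. Let $\tau_f$ be the least $x$ for which $f$ lies on a cycle of $\Gamma(x)$, or $\infty$ if there is none.

**Lemma 3.1.** *In time $\tilde O(p)$ we can compute all $\tau_f$ and order the vertices so that, for every $x$, the strong components of $\Gamma(x)$ are intervals in topological order. The first vertex of the component containing a given vertex can then be found in time $\tilde O(1)$.*

**Proof.** As $x$ varies, the strong components form a tree under inclusion. Each internal node carries the threshold at which it appears, and we add a root with threshold $\infty$ if needed. Tarjan (1983) constructs this tree in $O(p\log p)$ steps.

Assign each arc to the lowest common ancestor of its ends. Then $\tau_f$ is the larger of $\ell_f$ and the threshold of that ancestor. At each node, the assigned arcs shorter than its threshold form an acyclic digraph on its children. Sort the children topologically and list the leaves from left to right. Queries are answered by binary search among ancestors, using jump pointers. □

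A *stage* is indexed by a number $\theta=2^x$ with $x\in\mathbb Z$. At this stage put

$$\omega=\frac{\theta}{32N},\qquad \omega'=\frac{\omega}{4N},\qquad \bar\ell_f=\max\{\ell_f,-2\theta\},\qquad \ell_f^\theta=\omega\lceil\bar\ell_f/\omega\rceil+\omega .$$

Thus $\bar\ell_f+\omega\le\ell_f^\theta\le\bar\ell_f+2\omega$, and $\ell^\theta_f<0$ exactly when $\ell_f\le-2\omega$. Call $f$ *active* if $\tau_f\le\theta$ and at least one of $\tau_f>\omega'$ and $\ell_f^\theta<0$ holds.

**Lemma 3.2.** *Suppose that $k$ arcs are active at stage $\theta$. We can do one of the following.*

(i) *In time $\tilde O(p)$, find a cyclic list of raises that starts from $\delta=0$ and uses short labels.*

(ii) *In time $\tilde O(k+1)$, find a potential $\phi$, evaluable in time $\tilde O(1)$, such that $\ell_f^\theta+\phi_j-\phi_i\ge0$ for every arc $f=(j,i)$ inside a strong component of $\Gamma(\theta)$.*

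*Outcome* (i) *occurs whenever some active arc has $\tau_f\le\omega'$.*

**Proof.** Form a digraph from the active arcs by replacing their ends with the corresponding strong components of $\Gamma(\omega')$. Join a new source to all its nodes at length zero. Apply Theorem 1.1 to the integers $\ell_f^\theta/\omega$, which are $O(N)$ in absolute value. An active arc with $\tau_f\le\omega'$ is a negative loop in this digraph.

If there is no negative cycle, let $\phi_i$ be $\omega$ times the distance to the node containing $i$, or zero if that node is absent. The inequality in (ii) holds for active arcs. Any other arc covered by (ii) has both ends in one component of $\Gamma(\omega')$ and has $\ell_f^\theta\ge0$, so it holds there too.

Otherwise, expand a simple negative cycle by paths of $\Gamma(\omega')$ inside its nodes. This gives a simple cycle $C$ of $\Gamma$ with $\sum_{f\in C}\bar\ell_f<-\omega+N\omega'$. Put $\ell'_f=\omega'\lceil\bar\ell_f/\omega'\rceil+\omega'$. Then

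$$\sum_{f\in C}\ell'_f<-\omega+3N\omega'<0.$$

Restart $C$ where its partial sums last attain their maximum. All nonempty partial sums are then negative. Go once around $C$, giving each vertex reached the negative of the partial sum as its label. These labels are positive, short and at most $2N\theta$. Each assignment is a raise, because $\ell'_f\ge\ell_f+\omega'$ and $2N\theta\eta=\omega'$. The list is cyclic. □

An arc $f=(j,i)$ is *open* at stage $\theta$ if

$$\delta_i<\min\{\theta,\ \min\{\delta_j,\theta\}-\ell_f^\theta\}. \tag{5}$$

To *close* it, set $\delta_i$ equal to the right-hand side. This is a raise, since $\eta\theta\le\omega$. An arc is a *candidate* if, at the start of the stage,

$$0<\delta_j<2\theta\qquad\text{or}\qquad -4\theta<\ell_f\le-2\omega .$$

**Multiscale Relaxation.**

*Step 1.* Set $\delta\leftarrow0$, and choose the first stage so that $\omega\ge\max_f|\ell_f|$.

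*Step 2.* Apply Lemma 3.2. In outcome (i), discard all earlier raises, return the cyclic list, and stop.

*Step 3.* Examine the candidates, closing those found open, and put the raised vertices in a queue. While the queue is nonempty, remove a vertex $j$ with least key, close its open outgoing arcs, and queue their heads. Keys are compared first by the position of the component of $\Gamma(\theta)$ containing $j$, and then by $-\delta_j-\phi_j$.

*Step 4.* Move to the next smaller stage that has an active arc or a candidate, and return to Step 2. If there is none, return the list of raises.

**Theorem 3.3.** *Multiscale Relaxation takes time $\tilde O(p)$ and uses short labels. Unless it returns a cyclic list, its final labels have the following property. Let $f_1,\dots,f_k$ be a simple directed path ending at $i$, and let nonnegative numbers $y_0,\dots,y_k$ satisfy*

$$y_0=0,\qquad y_r\le\max\{0,y_{r-1}-\ell_{f_r}\}\quad(1\le r\le k).$$

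*Then*

$$\delta_i\ge y_k-\tfrac18\max_ry_r . \tag{6}$$

**Proof.** We first show by induction that no arc is open at the end of any stage, including skipped stages. No arc is open at or above the first stage. Suppose that none is open after stage $2\theta$, and let $f=(j,i)$ not be a candidate at stage $\theta$. There are three cases.

- If $\delta_j\ge2\theta$, then $\delta_i\ge\min\{2\theta,2\theta-\ell_f^{2\theta}\}$, and $\ell_f^{2\theta}\le\ell_f^\theta+\theta$.
- If $\delta_j=0$ and $\ell_f>-2\omega$, then $\ell_f^\theta\ge0$.
- If $\delta_j=0$ and $\ell_f\le-4\theta$, then $\delta_i\ge2\theta$.

In each case $f$ is not open at the start of stage $\theta$. Once the candidates have been examined, every open arc therefore has its tail in the queue.

Open arcs lie in $\Gamma(\theta)$. By Lemmas 3.1 and 3.2, closing an arc out of a removed vertex gives its head a key no smaller than that of its tail. Keys are thus removed in nondecreasing order. A raise strictly lowers a key, so a removed vertex is not raised again in that stage. Step 3 removes each vertex at most once and leaves no open arc.

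Next we bound the work. Every label assigned at stage $\theta$ is a multiple of $\omega$ in $[\omega,\theta]$. Within $O(\log N)$ halvings after its first raise, a vertex has label at least twice the current stage. It is never raised again, and it no longer makes its outgoing arcs candidates. The length condition makes an arc a candidate in $O(\log N)$ stages. The condition $\omega'<\tau_f\le\theta$ also holds in $O(\log N)$ stages, and any other active arc stops the algorithm. Hence each arc is handled $O(\log N)$ times.

The stages in which an arc is active form an interval, as do those in which it meets the length condition. Sorting the endpoints and keeping a list of the vertices with $0<\delta_j<2\theta$ implements Step 4 within the time bound.

Finally, assume $\max_r y_r>0$, and choose the stage with $\theta/2<\max_ry_r\le\theta$. We claim that at its end the head of $f_r$ has label at least $y_r-2r\omega$. This is immediate if $y_r=0$. If $\ell_{f_r}<-2\theta$, the label is at least $\theta$, because $f_r$ is not open. In the remaining case $\ell^\theta_{f_r}\le\ell_{f_r}+2\omega$, and the claim follows by induction on $r$ from the failure of (5). Labels never decrease, and $2k\omega\le\theta/16\le\frac18\max_ry_r$. This proves (6). □

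## 4. Refinement of prices

Sink hyperarcs play no part in this section. We use the scaled prices $v_i=u_i/\lambda_i$. For a hyperarc $e$ with head $h$, the scaled reduced cost is

$$\sigma_e(v)=\frac{s_e(u)}{d_e\lambda_h}=\frac{c_e}{d_e\lambda_h}+\sum_{j\in J_e}\alpha_{je}v_j-v_h .$$

The next algorithm defines vectors $v^0\ge v^1\ge\cdots$, but stores only their short differences.

**Price Refinement.**

*Step 1.* Start with a basis $\pi$ of source hyperarcs. Let $u^0$ be its prices and $v^0$ its scaled prices.

*Step 2.* For $t=0,\dots,T-1$, perform the following round.

- Give all arcs belonging to $e$ the length $\ell_e^t$ supplied by Lemma 4.1.
- Run Multiscale Relaxation, and put $v^{t+1}=v^t-\delta$.
- For each raise in order, if it raises $i$ along an arc belonging to $e$, set $\pi(i)\leftarrow e$.
- Stop if the resulting selection contains a directed cycle.

Exact updates of the reduced costs would be too slow. Instead, we use about $g$ bits once in every $g$ rounds. Schedules of this kind appear in fast gcd computation (Schönhage, 1971) and on-line multiplication (Fischer and Stockmeyer, 1974). Write $\sigma_e^t=\sigma_e(v^t)$ and

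$$\mu_e^t=\max_{0\le r\le t}\ 2^{r-t}\Big(|\sigma_e^r|+(v_h^r-v_h^t)+\sum_j\alpha_{je}(v_j^r-v_j^t)\Big). \tag{7}$$

**Lemma 4.1.** *If the matrix entries and costs have at most $B$ bits, then short numbers satisfying*

$$\sigma_e^t\le\ell_e^t\le\sigma_e^t+\eta\mu_e^t \tag{8}$$

*can be supplied for all rounds in total time $\tilde O(p(T+B))$. The same time bound holds for Price Refinement.*

**Proof.** Put $\varepsilon=\eta/(2T+4)$. Precompute $O(T+\log N)$ leading bits of each $\alpha_{je}$. Fix $e$ and omit its subscript. Compute $\hat\sigma^0$ with

$$0\le\hat\sigma^0-\sigma^0\le\varepsilon2^{-T}|\sigma^0|.$$

For $t\ge1$, let $g=g(t)$ be the largest power of two dividing $t$, and let $D=v^{t-g}-v^t$. Compute an upper estimate $\hat\sigma^t$ of

$$\hat\sigma^{t-g}+D_h-\sum_j\alpha_jD_j$$

with error at most

$$\varepsilon4^{-g}\Big(|\hat\sigma^{t-g}|+D_h+\sum_j\alpha_jD_j\Big). \tag{9}$$

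Round $\hat\sigma^t$ upward, with relative error at most $\varepsilon$, to obtain $\ell^t$.

Accuracy (9) requires only $O(g+\log(NT))$ leading bits of each operand. Each $D_j$ is a sum of $g$ nonnegative short numbers. Its leading bits are found in time $\tilde O(g)$ by discarding negligible terms and adding the rest in order of exponent. Round $t$ therefore costs $\tilde O(pg(t))$, and $\sum_{t\le T}g(t)=O(T\log T)$. A round widens the range of exponents by only a polynomial amount, so all lengths and labels remain short. Theorem 3.3 bounds the remaining work.

To prove (8), repeatedly subtract the lowest nonzero binary digit from $t$. This gives a chain $0=t_0<\dots<t_k=t$ with $t_{r-1}=t_r-g(t_r)$ and $t-t_{r-1}<2g(t_r)$. The errors $\xi_r=\hat\sigma^{t_r}-\sigma^{t_r}$ are nonnegative. By (7) and (9),

$$\xi_0\le\varepsilon\mu^t,\qquad \xi_r\le(1+\varepsilon)\xi_{r-1}+\varepsilon\mu^t .$$

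The final rounding obeys the same recurrence, since $|\sigma^t|\le\mu^t$. The total error is at most $((1+\varepsilon)^{T+2}-1)\mu^t\le\eta\mu^t$. □

The next lemma extends the classical test for a cycle among the predecessor arcs of a shortest path algorithm.

**Lemma 4.2.** *If $\pi$ is acyclic after $t$ rounds, its scaled prices are at most $v^t$. If Price Refinement stops at a cycle, then in time $\tilde O(p)$ we can find an acyclic basis $\pi$ and a hyperarc $e$ with $w^{\pi,e}\ge0$ and $cw^{\pi,e}<0$.*

**Proof.** Replay the raises one at a time, taking $v^t-\delta$ as the current prices. Just after a raise along an arc $(j,i)$ belonging to $e$, Lemma 1.2 and (8) give

$$\sigma_e(v^t-\delta)\le\ell_e^t+\delta_i-(1-\eta)\delta_j\le0.$$

Just before the raise, this reduced cost was strictly smaller. Lowering the price of $i$ cannot increase the reduced cost of a hyperarc with another head. Hence all selected hyperarcs always have nonpositive reduced cost, and Lemma 2.1 gives the first assertion.

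In the second case, the last round starts with an acyclic selection and ends with a cyclic one. Binary search in its list finds a raise that changes an acyclic selection $\pi$ into a cyclic one by inserting some $e$. Lemma 2.2 gives $w^{\pi,e}\ge0$. Equation (4), at the prices just before that raise, gives $cw^{\pi,e}<0$. □

**Theorem 4.3.** *Suppose that Price Refinement completes $T$ rounds with an acyclic basis $\pi$. Then, for every acyclic basis $\rho$ and every vertex $i$,*

$$u_i^\pi-u_i^\rho\ \le\ 2^{-T}(4\gamma)^5\,(X_i^\rho)^4\,\|u^0-u^\rho\|_\infty . \tag{10}$$

**Proof.** Fix $\rho$. Sums at a vertex $h$ run over the tails $j$ of $\rho(h)$. Write $\alpha_j=\alpha_{j,\rho(h)}$ and $\bar\alpha_j=\max\{1,\alpha_j\}$. In topological order define

$$\Phi_0=0,\qquad \Phi_h=1+\sum_j\bar\alpha_j\Phi_j .$$

Let $h'$ be a tail with largest $\Phi$, or 0 if there is no tail. Convexity of the fourth power gives

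$$\sum_j\bar\alpha_j\Phi_j^4-\Phi_{h'}^4\ \le\ \Phi_{h'}^3(\Phi_h-\Phi_{h'})\ \le\ \tfrac14(\Phi_h^4-\Phi_{h'}^4). \tag{11}$$

Let $v^\rho$ be the scaled prices of $\rho$, and put

$$E^t=v^t-v^\rho,\qquad \beta_j^t=2^{-t}\|E^0\|_\infty\Phi_j^4 .$$

By (11), $\sum_j\alpha_j\beta_j^t\le\beta_h^t$. We prove $E^t\le\beta^t$ by induction. It holds for $t=0$. Assume it through time $t$, and abbreviate $\beta=\beta^t$. Let $E^+$ and $E^-$ be the positive and negative parts of $E^t$, with $E_0^+=0$.

Consider a vertex $h$ with $E_h^t>0$, and let $e=\rho(h)$. For $r\le t$ we have

$$\sigma_e^r=\sum_j\alpha_jE_j^r-E_h^r,\qquad E^t\le E^r\le\beta^r .$$

Both $|E_h^r|$ and $E_h^r-E_h^t$ are at most $\beta_h^r$. Both $|E_j^r|$ and $E_j^r-E_j^t$ are at most $\beta_j^r+E_j^-$. Substitution in (7) yields

$$\mu_e^t\le4\beta_h+2\sum_j\alpha_jE_j^- .$$

Since $2\eta\le1$, it follows from (8) that

$$\ell_e^t\le\sum_j\alpha_jE_j^+-E_h^++4\eta\beta_h .$$

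The expression $\sum_j\bar\alpha_jE_j^+-E_{h'}^+$ is a nonnegative combination of the $E_j^+$. We may therefore bound it by replacing $E^+$ with $\beta$ and using (11). This gives

$$\ell_e^t\le\big(E_{h'}^+-\tfrac14\beta_{h'}\big)-\big(E_h^+-\tfrac14\beta_h\big)+4\eta\beta_h . \tag{12}$$

Now fix $i$. Following the map $h\mapsto h'$ backward from $i$ gives a simple path $0=i_0,i_1,\dots,i_k=i$ in $\Gamma$, whose arcs belong to $\rho$. Along it $\beta$ is nondecreasing. Put

$$y_r=\max\{0,\ E_{i_r}^+-\tfrac14\beta_{i_r}-4r\eta\beta_i\}.$$

Then $y_0=0$ and $y_r\le\beta_i$. Whenever $y_r>0$, inequality (12) applies at $i_r$ and gives $y_r\le y_{r-1}-\ell^t_{\rho(i_r)}$. The list of raises in this round was not cyclic, so Theorem 3.3 gives

$$\delta_i\ge E_i^+-\big(\tfrac14+4N\eta+\tfrac18\big)\beta_i\ge E_i^+-\tfrac12\beta_i .$$

Thus $E_i^{t+1}\le\beta_i^{t+1}$, which completes the induction.

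It remains to undo the scaling. Expanding $\Phi_i$ as a sum over paths and using Lemma 1.2, we get

$$\Phi_i\le(1-\eta)^{-m}\,2\gamma X_i^\rho\le4\gamma X_i^\rho,\qquad \|E^0\|_\infty\le2\gamma\|u^0-u^\rho\|_\infty .$$

Lemma 4.2 gives $u_i^\pi-u_i^\rho\le\lambda_iE_i^T\le\beta_i^T$, and (10) follows. □

## 5. Exact solutions and certificates

The final algorithm guesses the required length $\Lambda$ and checks its answers exactly.

**Certified Solution.**

*Step 1.* Take the least integer $\Lambda$ such that $2^\Lambda$ is at least $N$ times every absolute entry of $A$, $b$ and $c$.

*Step 2.* Give the artificial hyperarcs cost $M=2^{4\Lambda}$. Run Price Refinement from the artificial basis with $T=21\Lambda$. If it stops at a cycle, take $\pi$ and $e$ from Lemma 4.2 and go to Step 4.

*Step 3.* Compute $u^\pi$. If some hyperarc $e$, sinks included, has $s_e(u^\pi)<0$, go to Step 4. Otherwise compute the basic solution $x$ given by $A_\pi^{-1}b$.

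- If $x$ has no artificial flow, return $x$ and $u^\pi$.
- Otherwise compute the prices $z$ of $\pi$ for cost 1 on artificial hyperarcs and cost 0 elsewhere. If $zA\le0$, return $z$ and $u^\pi$. If not, go to Step 5.

*Step 4.* Compute $w=w^{\pi,e}$. If it is nonnegative, has negative cost and vanishes on the artificial hyperarcs, return it.

*Step 5.* Double $\Lambda$ and return to Step 2.

The triangular systems are solved in rational arithmetic. If a component in lowest terms has a numerator or denominator exceeding $2^{5\Lambda}$ in absolute value, we go directly to Step 5.

**Lemma 5.1.** *Certified Solution returns an answer in any attempt with $2^\Lambda\ge NK$.*

**Proof.** By the definition of $K$, all computed components have denominators at most $K$ and numerators at most $mKM\le2^{5\Lambda}$ in absolute value. The size test is therefore passed.

Suppose that Step 3 is reached. For every acyclic basis $\rho$,

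$$4\gamma\le2^\Lambda,\qquad X_i^\rho\le mK^2\le2^{2\Lambda},\qquad \|u^0-u^\rho\|_\infty\le M+mKM\le2^{5\Lambda}.$$

Theorem 4.3 gives $u_i^\pi-u_i^\rho\le2^{-3\Lambda}<K^{-2}$. Both prices have denominator at most $K$, so

$$u^\pi\le u^\rho\quad\text{for every acyclic basis }\rho. \tag{13}$$

Let $s_e(u^\pi)<0$. If $e$ had a head and could be inserted without creating a cycle, Lemma 2.1 would contradict (13). Lemma 2.2 and (4) thus show that $w^{\pi,e}$ is nonnegative and has negative cost. Lemma 4.2 gives the same conclusion when Step 4 is entered from Step 2.

The positive components of this vector lie in $[1/K,K]$. If one were artificial, the cost would be at least $M/K-(m+1)K^2>0$. Hence Step 4 succeeds.

Suppose instead that all reduced costs are nonnegative. Write $u^\pi=Mz+u'$, where $u'$ prices the artificial hyperarcs at zero. For an original column $e$,

$$M\,zA_e\le c_e-u'A_e\le(m+1)K^2 .$$

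The number $zA_e$ has denominator at most $K$, so it cannot be positive. Thus $zA\le0$, and Step 3 succeeds. □

**Theorem 5.2.** *Given a gainfree Leontief substitution flow problem with integer data, a deterministic algorithm returns one of the following in $\tilde O(pL)$ bit operations.*

(i) *Optimality: vectors $x\ge0$ and $u$ with $Ax=b$, $uA\le c$ and $cx=ub$.*

(ii) *Infeasibility: a vector $z$ with $zA\le0$ and $zb>0$.*

(iii) *Unboundedness: a feasible $x$, and a vector $w\ge0$ with $Aw=0$ and $cw<0$.*

*In case* (ii) *it also returns either a dual feasible $u$ or a vector $w$ as in* (iii).

**Proof.** Every answer of Certified Solution is correct, whatever the value of $\Lambda$. In Step 3, $u^\pi$ is dual feasible, $x\ge0$ by (3), and the two are complementary. Also $zb$ equals the total artificial flow. Step 4 checks its answer directly.

If the answer is $w$, run the algorithm again with $c=0$. This does not increase $K$, and the second run cannot return a ray of negative cost. It therefore supplies either a feasible $x$ or a vector $z$.

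By Lemma 4.1, Step 2 takes time $\tilde O(p\Lambda)$. A component of a triangular solve, or a reduced cost, is obtained from a sum of some number $k$ of fractions of $O(\Lambda)$ bits. Balanced summation and reduction to lowest terms take time $\tilde O(k\Lambda)$, and these numbers $k$ add up to $O(p)$. Each attempt thus takes time $\tilde O(p\Lambda)$. The guesses double, and by Lemma 5.1 the last is $O(L+\log p)$. □

**Corollary 5.3.** *Every gainfree Leontief substitution flow problem with integer data of at most $B$ bits can be solved, with certificates, in $\tilde O(mpB)$ bit operations.*

**Proof.** Combine Theorem 5.2 with (2). □

## 6. Applications

### 6.1. Horn constraint systems

An integer pre-Leontief matrix with unit heads is gainfree, and the prices of its acyclic bases are integral. Take $b=0$. For $B$-bit data, Corollary 5.3 finds an integral solution of $uA\le c$, or a Farkas certificate that no real solution exists, in $\tilde O(mpB)$ bit operations. The certifying algorithm of Kimura and Makino (2023) uses $O(m^3n)$ arithmetic operations.

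### 6.2. Hypergraphs without paracycles

Jeroslow et al. obtain binary extreme flows for unit demands when $A$ is a $0,\pm1$ matrix without *paracycles*. A paracycle consists of two otherwise disjoint paths from one vertex to different tails of one hyperarc, together with that hyperarc. In their absence, paths within an acyclic basis are unique, so the inverse (3) is binary. For $B$-bit $b$ and $c$ this gives $L=O(B+\log m)$. Such problems are therefore solved in time $\tilde O(pB)$, with cycles and negative costs allowed.

### 6.3. Nearly optimal bases

Theorem 4.3 involves only the basis used for comparison and makes no reference to denominators. It can thus give near-linear time even when $L$ is large.

**Corollary 6.1.** *Suppose that a gainfree problem with integer data has a source hyperarc at every vertex and an optimal acyclic basis $\rho$ of original hyperarcs. Suppose that we are given $H\ge2$ bounding $\gamma$, all $X_i^\rho$, and the absolute entries of $A$ and $c$. For $0<\epsilon<1$, we can find a feasible basis whose cost is within $\epsilon\|b\|_1$ of the optimum in time $\tilde O(p\log(H/\epsilon))$. If $A$ has unit heads, this basis is optimal.*

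**Proof.** Run Price Refinement from the given source hyperarcs, omitting the artificial ones. The problem is bounded, so by Lemma 4.2 it does not stop at a cycle. Since $\|u^0-u^\rho\|_\infty\le H+H^2$, inequality (10) gives $u_i^\pi\le u_i^\rho+\epsilon$ for all $i$ after $O(\log(H/\epsilon))$ rounds. The cost of $\pi$ is $u^\pi b$. With unit heads both price vectors are integral, so $u^\pi\le u^\rho$. □

### 6.4. Tightness for sparse problems

Take a directed path on $m$ vertices with unit heads and zero costs. Add a source of cost 1 at its first vertex and a unit demand at its last. Give the first $k$ arcs an integer tail weight $a\ge2$, where $1\le k\le m/2$, and give the other arcs weight 1. Then $p=2m-1$ and $K=a^k$.

The only feasible flow is positive on every hyperarc. The optimal prices are therefore unique, with $u_i=a^{\min\{i-1,k\}}$. Writing them in binary takes $\Omega(pL)$ bits, so Theorem 5.2 is optimal up to logarithmic factors on this family. Value iteration makes $m$ passes here, each over at least $m/2$ prices of at least $L$ bits, and so uses $\Omega(mpL)$ bit operations.

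## 7. Conclusion

Gainfree Leontief substitution flow problems can be solved and certified for the bit cost of one pass of value iteration on $L$-bit numbers, up to logarithmic factors. Gainfreeness is used twice. It permits a scaling under which ordinary shortest paths give valid price reductions, and it turns a cycle among the selected hyperarcs into a ray. We leave open whether $p^{1+o(1)}$ arithmetic operations suffice independently of $L$, as they do for ordinary graphs.
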